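# Inverse regression within unobserved clusters of the predictor

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the predictor $X$ follows a mixture of normal distributions, inverse regression can be run within each mixture component by substituting posterior probabilities for the latent label. The substitution presumes that the label says nothing about the response beyond what $X$ says. In this paper, we give each component its own central subspace, of dimension at most $d$, and its own arbitrary link, and we determine exactly when the label is dispensable. The answer depends on two integers $\kappa\le r$ computed from the log-odds of each pair of components. The component-wise regressions are identifiable if and only if $\kappa>d$ for every pair. The inverse moments that one would compute from labelled data are uniformly $n^{1/2}$-estimable if and only if $r>2d$ for every pair. Between these thresholds we find the minimax exponent for two components. For every normal mixture, we also obtain $n^{1/2}$-consistency outside a null set of subspaces, provided that sliced inverse regression with the labels would be exhaustive. No smoothness of the links and no separation of the clusters are assumed.

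## 1. Introduction

Sufficient dimension reduction (SDR) looks for a matrix $\beta$ with few columns such that $Y\perp\!\!\!\perp X\mid\beta^{\mathsf T}X$. The smallest column space of such a matrix is the central subspace $\mathcal S_{Y|X}$ (Cook, 1998). Sliced inverse regression (SIR; Li, 1991) estimates it from the means of $X$ within slices of $Y$. It needs no model for the response, but it needs $E(X\mid\beta^{\mathsf T}X)$ to be linear, which typically fails when $X$ is clustered.

Luo and Guo (2023) handle this failure by modeling $X$ as a mixture with a latent label $W\in\{1,\dots,q\}$. They consider the conditional central subspace $\mathcal S^{(i)}$, the smallest column space for which

$$Y\perp\!\!\!\perp X\mid(\beta^{\mathsf T}X,\,W=i).$$

Their method, $\mathrm{SIR}_{\mathrm M}$, runs SIR in the $i$th component with $I(W=i)$ replaced by $\pi_i(X)=\mathrm{prob}(W=i\mid X)$. To relate these subspaces to $\mathcal S_{Y|X}$, their Lemma 4 assumes

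$$Y\perp\!\!\!\perp W\mid X. \tag{1}$$

For normal components, (1) forces all the $\mathcal S^{(i)}$ to coincide.

If the clusters are real subpopulations, each may well have its own regression. Then $\mathrm{SIR}_{\mathrm M}$ still estimates directions in $\mathcal S_{Y|X}$. However, this space now also contains directions that merely discriminate between the clusters, and it can be all of $\mathbb R^p$ even if every $\mathcal S^{(i)}$ is trivial. This raises the question studied here: **without (1), can inverse regression still be conducted within the clusters as if the labels were observed?**

In the literature, Chiaromonte, Cook and Li (2002) estimate the partial central subspace $\mathcal S^{(1)}+\dots+\mathcal S^{(q)}$ when $W$ is observed. The results we know for latent $W$ restrict the response. Cluster-weighted models use parametric regressions (Ingrassia, Minotti and Vittadini, 2012). Xiang and Yao (2020) use normal errors and one index shared by all components. Yan, Zhang and Mai (2025) allow different subspaces under a parametric model for $X$ given $(Y,W)$. Sun, Ioannidis and Montanari (2014) recover the span of a mixture of linear classifiers whose label is independent of $X$.

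Nonparametric work on mixtures often assumes instead a known variable that shifts the mixing proportions and is excluded from the component distributions (Maiboroda and Sugakova, 2012; Henry, Kitamura and Salanié, 2014). Here no such variable is known. None need exist, since the $\mathcal S^{(i)}$ may together span $\mathbb R^p$.

In this paper, we answer the question by necessary and sufficient conditions, for any number of normal components and arbitrary links. The following example displays all the regimes. Let $d=1$, let one component be $N(0,\mathrm I_p)$, and obtain a second component by modifying it. The table gives the minimax error in estimating the slice proportions and slice moments of the two components.

| Modification | Minimax error |
|---|---|
| One variance doubled | Does not tend to zero |
| One variance doubled, another coordinate shifted by $\gamma>0$ | $\exp\{-(\gamma+o(1))\sqrt{2\log n}\}$ |
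| Two variances doubled | $n^{-1/3+o(1)}$ |
| Three or more variances doubled | Of order $n^{-1/2}$ |

Several ideas in the proofs are classical. Ordering components by their tails goes back to Teicher (1963). Eliminating ridge functions by directional derivatives appears in Diaconis and Shahshahani (1984), and the use of a shortest linear relation follows the usual proof that characters are independent. Slow rates caused by identification from the tails were studied by Chamberlain (1986), Khan and Tamer (2010) and, for mixtures, Jochmans, Henry and Salanié (2017).

The paper proceeds as follows. Section 2 defines the model and the two integers. Section 3 settles identifiability, and Section 4 constructs the $n^{1/2}$-consistent estimator. Section 5 gives the rates between the two thresholds. Section 6 gives a pointwise result for arbitrary normal mixtures, including those with a common covariance matrix. Throughout, $p$ and the mixture are fixed, and we observe $n$ independent copies of $(X,Y)$.

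## 2. Preliminaries on mixtures with component-specific regressions

Suppose that $q\ge2$, that $\mathrm{prob}(W=i)=\pi_i>0$, and that $X\mid W=i$ is $N(\mu_i,\Sigma_i)$ with density $\phi_i$. The components are distinct and nonsingular. Put $f_i=\pi_i\phi_i$ and $f=\sum_if_i$. The law of $X$ determines the mixture up to relabelling (Yakowitz and Spragins, 1968), and we treat it as known unless stated otherwise.

Fix $1\le d<p$, and let $\mathcal P_d$ consist of all laws of $(X,W,Y)$ with this mixture and $\dim\mathcal S^{(i)}\le d$ for every $i$. Fix $H\ge2$ slices of the range of $Y$, and let $\vec Y_S$ be the row vector of slice indicators. Until Section 6, the positive constants $c$ and $C$ depend only on the mixture, $d$ and $H$.

A function *factors through* a subspace $\mathcal S$ if it is invariant under translations by $\mathcal S^\perp$. Thus $g_i(x)=E(\vec Y_S\mid X=x,W=i)$ factors through $\mathcal S^{(i)}$. Let $\mathcal G$ be the set of all $g=(g_1,\dots,g_q)$ in which each $g_i$ is measurable, takes probability vectors as values, and factors through some $d$-dimensional subspace. The sliced data have the vector-valued density

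$$\nu_g=\textstyle\sum_{i=1}^qf_ig_i .$$

With observed labels, SIR in the $i$th component would use

$$\Gamma_i=E\{(1,X^{\mathsf T})^{\mathsf T}I(W=i)\vec Y_S\},\qquad
\Omega_i=\Sigma_i^{-1}E\{(X-\mu_i)I(W=i)\vec Y_S\}.$$

The matrix $\Omega_i$ is a known linear function of $\Gamma_i$. Since $v^{\mathsf T}\Omega_i=-\int(\partial_vf_i)g_i$, its columns lie in every subspace through which $g_i$ factors. We write $\Gamma=\Gamma(g)=(\Gamma_1,\dots,\Gamma_q)$ and study

$$\mathcal R_n=\inf_{\widehat\Gamma}\,\sup_{\mathcal P_d}E\|\widehat\Gamma-\Gamma\|.$$

Without (1), the matrices used by $\mathrm{SIR}_{\mathrm M}$ differ from the $\Omega_i$. For example, take $q=2$, $\Sigma_1=\Sigma_2=\Sigma$ and $Y=W$. Both $\Omega_i$ vanish, whereas $\mathrm{SIR}_{\mathrm M}$ has the column $\int f_1(x)\nabla\pi_1(x)\,dx$, a nonzero multiple of $\Sigma^{-1}(\mu_1-\mu_2)$.

No other fixed weight works either. Suppose $E\{\psi(X)\vec Y_S\}=\Omega_i$ throughout $\mathcal P_1$, with $\psi(X)$ integrable. Varying $g_j$ for one $j\ne i$ gives $\int\psi(x)f_j(x)\cos(b^{\mathsf T}x+a)\,dx=0$ for all $a$ and $b$. Hence $\psi=0$ almost everywhere, which is impossible.

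We now define the two integers. For $i\ne j$, let

$$\ell_{ij}=\log(f_i/f_j),\qquad\Delta_{ij}=\Sigma_i^{-1}-\Sigma_j^{-1},$$

and let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $\Sigma_i^{-1}\Sigma_j$. After an affine transformation, component $j$ is $N(0,\mathrm I_p)$ and component $i$ has covariance matrix $\mathrm{diag}(1/\lambda_1,\dots,1/\lambda_p)$. We can also arrange that, among the coordinates with $\lambda_k=1$, component $i$ has mean $-\gamma\le0$ in the first and mean zero in the others. Set $\gamma=0$ if there are no such coordinates.

In these *canonical coordinates*, we call a coordinate *wide* if $\lambda_k>1$ and *narrow* if $\lambda_k<1$. If $\gamma>0$, the coordinate carrying it is the *shift* coordinate. Let $k_+$, $k_-$ and $k_0\in\{0,1\}$ count the three kinds, and define

$$r_{ij}=k_++k_-+k_0,\qquad\kappa_{ij}=\max(k_+,k_-)+k_0. \tag{2}$$

Both are symmetric in $i$ and $j$. The first is the number of linear combinations of $X$ on which the log-odds depend, and $r_{ij}>2d$ implies $\kappa_{ij}>d$. Affine transformations preserve the model and change $\Gamma$ by a fixed invertible map, so we use canonical coordinates whenever convenient.

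Our main tool is the algebra $\mathcal D$ of differential operators with polynomial coefficients, acting on generalized functions (Schwartz distributions). The degree of an operator is its total degree in $x$ and $\partial$. For $v\in\mathbb R^p$, put

$$D_{i,v}F=f_i\,\partial_v(F/f_i)=\partial_vF+v^{\mathsf T}\Sigma_i^{-1}(x-\mu_i)F.$$

For fixed $i$, these operators commute. Define

$$\mathcal F^m(i,\mathcal S)=\{F:D_{i,v}^mF=0\text{ for all }v\perp\mathcal S\},\qquad
\mathcal V_i=\{f_iu:u\text{ is tempered}\}.$$

The space $\mathcal V_i$ is invariant under $\mathcal D$. If $u$ is bounded and factors through $\mathcal S$, then $f_iu\in\mathcal V_i\cap\mathcal F^1(i,\mathcal S)$.

**Lemma 1.** *(i) An operator of degree at most $k$ maps $\mathcal F^m(i,\mathcal S)$ into $\mathcal F^{m+k}(i,\mathcal S)$.*

*(ii) Suppose $k_++k_0>d$ for the ordered pair $(i,j)$. For every $\mathcal S$ of dimension at most $d$, there is $v\perp\mathcal S$ such that $D_{j,v}$ is injective on $\mathcal V_i$.*

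*Proof.* Let $L$ have degree at most $k$, and write $D=D_{i,v}$. The map $\mathrm{ad}:L\mapsto DL-LD$ lowers the degree and annihilates constants. Part (i) therefore follows from

$$D^{m+k}L=\sum_{l=0}^{k}\binom{m+k}{l}\mathrm{ad}^l(L)\,D^{m+k-l}.$$

For (ii), a dimension count gives a nonzero $v\perp\mathcal S$ in the span of the wide and shift axes. Either $v^{\mathsf T}\Delta_{ij}v>0$, or $\partial_v\ell_{ij}$ is a nonzero constant. After changing the sign of $v$ if needed, $\ell_{ij}(x+hv)$ tends to $-\infty$ at least linearly as $h\to\infty$, uniformly for $x$ in compact sets.

Suppose $D_{j,v}(f_iu)=0$ with $u$ tempered. Then $e^{\ell_{ij}}u$ is invariant along $v$. For every $\varphi\in C_c^\infty$ and every $h$,

$$\langle e^{\ell_{ij}}u,\varphi\rangle=\langle u,\,e^{\ell_{ij}}\varphi(\cdot-hv)\rangle .$$

The test function on the right tends to zero in the Schwartz space. Hence $u=0$. $\square$

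## 3. Identifying the conditional central subspaces

The first theorem shows that identifiability is decided one pair of components at a time, however large $q$ is.

**Theorem 1.** *Within $\mathcal P_d$, the law of $(X,Y)$ determines the law of $(X,W,Y)$ if and only if $\kappa_{ij}>d$ for all $i\ne j$. If this condition fails, then neither $\Gamma$ nor $(\mathcal S^{(1)},\dots,\mathcal S^{(q)})$ is identifiable.*

*Proof.* Assume the condition, and take two laws in $\mathcal P_d$ with the same law of $(X,Y)$. For a measurable set $A$, let $u_i$ and $u_i'$ be their versions of $\mathrm{prob}(Y\in A\mid X=x,W=i)$. The functions $F_i=f_i(u_i-u_i')$ sum to zero. Suppose they do not all vanish.

Among the $L\in\mathcal D$ with $(LF_1,\dots,LF_q)\ne0$, choose one for which this vector has the fewest nonzero entries. The entries sum to zero, so two of them, $LF_i$ and $LF_j$, are nonzero. Since $\kappa_{ij}>d$, we can order the pair so that $k_++k_0>d$.

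Let $u_j$ and $u_j'$ factor through $\mathcal S$ and $\mathcal S'$, of dimension at most $d$. Take $v\perp\mathcal S$ and $v'\perp\mathcal S'$ from Lemma 1(ii), and put

$$M=D_{j,v}^mD_{j,v'}^m,\qquad m=1+\deg L.$$

By Lemma 1(i), $MLF_j=0$. By Lemma 1(ii), $MLF_i\ne0$. Thus $ML$ gives a nonzero vector with fewer nonzero entries, a contradiction. Hence every $F_i$ vanishes, and the two laws coincide.

Conversely, suppose $\kappa_{ij}\le d$. Let $t$, $s$ and $u$ be the wide, narrow and shift coordinates, and write $\phi_i(t)$, and so on, for marginal densities. Define

$$a(s,u)=\frac{\phi_j(s)}{\phi_i(s)}\,\phi_j(u),\qquad b(t,u)=\frac{\phi_i(t)}{\phi_j(t)}\,\phi_i(u),$$

omitting the factors for absent coordinates. Both functions are positive and bounded, each depends on at most $d$ coordinates, and $\phi_ia=\phi_jb$.

Consider two models for a binary response whose values lie in different slices. In the first, the success probability is $ca/\pi_i$ in component $i$ and zero elsewhere. In the second, it is $cb/\pi_j$ in component $j$ and zero elsewhere. They have the same law of $(X,Y)$ and different values of $\Gamma$. As $a$ and $b$ are not both constant, their conditional central subspaces also differ. $\square$

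In particular, under the condition of Theorem 1, the law of $(X,Y)$ determines whether (1) holds, even though $W$ is never observed.

## 4. Adjusting SIR for an informative label

For a vector-valued measure $\nu$ on $\mathbb R^p$, let

$$\|\nu\|_*^2=\sum_\alpha\Big|\int\frac{x^\alpha}{\alpha!}\,d\nu\Big|^2,$$

where $\alpha$ runs over all multi-indices. A unit point mass at $x$ has norm at most $e^{|x|_1}$. Let $\nu_n$ be the sample average of $\vec Y_S\delta_X$. Then

$$E\|\nu_n-\nu_g\|_*^2\le n^{-1}Ee^{2|X|_1}\le C/n. \tag{3}$$

We choose $\widehat g\in\mathcal G$ to minimize $\|\nu_g-\nu_n\|_*$, and set $\widehat\Gamma=\Gamma(\widehat g)$.

The minimum is attained because $\mathcal G$ is compact in the weak-$*$ topology of $L^\infty$. Indeed, from any sequence we can extract a subsequence along which the functions converge weak-$*$ and their $d$-dimensional subspaces converge. The identities $\int g_i\,\partial_v\varphi=0$ pass to the limit, so the limiting functions factor through the limiting subspaces. The map $g\mapsto\Gamma(g)$ is continuous, and so is $g\mapsto\nu_g$ by dominated convergence.

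To analyze $\widehat\Gamma$, we construct a differential operator that extracts one summand from $\nu_g-\nu_{g'}$. Call $(i,\mathcal S)$ and $(j,\mathcal S')$ *separable* if, for every $m$, some $T\in\mathcal D$ is the identity on $\mathcal F^m(i,\mathcal S)$ and zero on $\mathcal F^m(j,\mathcal S')$. An operator that depends on the subspaces is called *bounded* if, for fixed $m$, its degree and coefficients are bounded uniformly over the subspaces.

**Lemma 2.** *(i) The pairs $(i,\mathcal S)$ and $(j,\mathcal S')$ are separable if $v^{\mathsf T}\Delta_{ij}w\ne0$ for some $v\perp\mathcal S$ and $w\perp\mathcal S'$. They are also separable if $\partial_v\ell_{ij}$ is a nonzero constant for some $v\perp\mathcal S+\mathcal S'$.*

*(ii) If $r_{ij}>2d$, they are separable for all $\mathcal S,\mathcal S'$ of dimension at most $d$, with bounded $T$.*

*Proof.* It suffices to write $1=U+T$, where $U$ annihilates $\mathcal F^m(i,\mathcal S)$ and $T$ annihilates $\mathcal F^m(j,\mathcal S')$. Write $\Delta=\Delta_{ij}$.

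Let $A=D_{i,v}$ and $B=D_{j,w}$. Then $AB-BA=\tau$, where $\tau=-v^{\mathsf T}\Delta w$. With $N=BA$, induction gives

$$B^mA^m=\prod_{k=0}^{m-1}(N-k\tau),\qquad A^mB^m=\prod_{k=1}^{m}(N+k\tau).$$

The polynomials $\prod_{k=0}^{m-1}(z-k)$ and $\prod_{k=1}^m(z+k)$ are coprime. Homogenizing their Bézout identity gives polynomials $P$ and $Q$, depending only on $m$, such that

$$\tau^{2m-1}=P(N,\tau)B^mA^m+Q(N,\tau)A^mB^m. \tag{4}$$

This proves the first assertion of (i).

Next, $D_{j,v}-D_{i,v}=\partial_v\ell_{ij}$. If this is a constant $c_0\ne0$, the coprimality of $z^m$ and $(z+c_0)^m$ gives polynomials $P_0$ and $Q_0$ with

$$1=P_0(D_{i,v})D_{i,v}^m+Q_0(D_{i,v})D_{j,v}^m. \tag{5}$$

This proves the second assertion.

For (ii), write $L\equiv L'$ if $L-L'=U+T$ with $U$ and $T$ bounded and annihilating the two respective spaces. This relation is preserved under left multiplication by bounded operators. We must show that $1\equiv0$.

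Let $\tau$ be the maximum of $|v^{\mathsf T}\Delta w|$ over unit vectors $v\perp\mathcal S$ and $w\perp\mathcal S'$. By (4), $\tau^{2m-1}\equiv0$. Let $\sigma$ be the smallest nonzero singular value of $\Delta$, which exists because $r_{ij}>2$. If $\tau\ge\sigma/2$, we are done.

Suppose $\tau<\sigma/2$. The subspace $K=\{x\perp\mathcal S:\Delta x\perp\mathcal S'\}$ has dimension at least $p-2d$, and $|\Delta x|\le\tau|x|$ on $K$. If $\Pi$ is the orthogonal projection onto $\ker\Delta$, then

$$|x-\Pi x|\le(\tau/\sigma)|x|\le|x|/2\qquad(x\in K).$$

Thus $\Pi$ is injective on $K$, and $k_++k_-=\operatorname{rank}\Delta\le2d$. Since $r_{ij}>2d$, the rank equals $2d$ and $k_0=1$. In particular, $\Pi$ maps $K$ onto $\ker\Delta$.

Let $v_0\in\ker\Delta$ be a unit vector along the shift axis. By the last display, there is $v_1\perp\mathcal S$ with $|v_1-v_0|\le2\tau/\sigma$. By symmetry, there is such a $w_1\perp\mathcal S'$. Hence $D_{i,v_0}^m-D_{i,v_1}^m$ and $D_{j,v_0}^m-D_{j,w_1}^m$ are $\tau$ times bounded operators.

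Identity (5) at $v_0$ now gives $1\equiv\tau M$ for a bounded $M$. Multiplying repeatedly on the left by $\tau M$, we obtain

$$1\equiv(\tau M)^{2m-1}=M^{2m-1}\tau^{2m-1}\equiv0.\qquad\square$$

**Lemma 3.** *Let $I$ and $J$ be finite nonempty collections of pairs $(i,\mathcal S)$, with every member of $I$ separable from every member of $J$. For every $m$, some $L\in\mathcal D$ is the identity on the spaces $\mathcal F^m$ indexed by $I$ and zero on those indexed by $J$. If the pairwise operators are bounded, so is $L$.*

*Proof.* Use induction on $|I|+|J|$, for all $m$ simultaneously. The case of two pairs is the definition. Otherwise, since $L\mapsto1-L$ exchanges $I$ and $J$, we may assume that $J$ splits into nonempty sets $J_1$ and $J_2$. Take $L_1$ for $(I,J_1,m)$ and then $L_2$ for $(I,J_2,m+\deg L_1)$. By Lemma 1(i), $L=L_2L_1$ has the required properties. $\square$

**Theorem 2.** *(i) If $\kappa_{ij}>d$ for all $i\ne j$, then $\sup_{\mathcal P_d}E\|\widehat\Gamma-\Gamma\|\to0$.*

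*(ii) If $r_{ij}>2d$ for all $i\ne j$, then $\sup_{\mathcal P_d}E\|\widehat\Gamma-\Gamma\|\le Cn^{-1/2}$. If the mixture parameters are replaced by $n^{1/2}$-consistent estimates computed from $X$, the error is $O_P(n^{-1/2})$ uniformly over $\mathcal P_d$.*

*Proof.* By the definition of $\widehat g$,

$$\|\nu_{\widehat g}-\nu_g\|_*\le2\|\nu_n-\nu_g\|_*. \tag{6}$$

A signed density dominated by $f$ is determined by its moments. Under the condition in (i), Theorem 1 therefore makes $g\mapsto\nu_g$ a continuous injection of the compact set $\mathcal G$. Hence $\Gamma(g)$ is a bounded, uniformly continuous function of $\nu_g$, and (i) follows from (3) and (6).

For (ii), take $g,g'\in\mathcal G$ and fix $i$. Let $I$ contain the two pairs given by the subspaces of $g_i$ and $g_i'$. Let $J$ contain the pairs for all the other components. Lemmas 2 and 3 give a bounded $L$ with

$$L(\nu_g-\nu_{g'})=f_i(g_i-g_i').$$

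Let $L^*$ be its formal adjoint. The Gaussian tails justify testing this identity against any polynomial $\chi$, so that

$$\int\chi f_i(g_i-g_i')=\int(L^*\chi)(\nu_g-\nu_{g'}). \tag{7}$$

For fixed $\chi$, the polynomial $L^*\chi$ has uniformly bounded degree and coefficients. Taking $\chi\in\{1,x_1,\dots,x_p\}$ yields

$$\|\Gamma(g)-\Gamma(g')\|\le C\|\nu_g-\nu_{g'}\|_*\qquad(g,g'\in\mathcal G).$$

Together with (3) and (6), this proves the first claim.

For estimated parameters, put $e_n=\sum_i\int e^{|x|_1}|\widehat f_i-f_i|$, which is $O_P(n^{-1/2})$. Replacing $f_i$ with $\widehat f_i$ changes $\nu_g$ and $\Gamma(g)$ by at most $Ce_n$, uniformly in $g$. This adds only $Ce_n$ to (6) and to the final error. $\square$

Suppose that SIR with the labels would be exhaustive in component $i$, meaning that $\Omega_i$ has rank $d_i=\dim\mathcal S^{(i)}$. Let $\sigma_i$ be its smallest nonzero singular value, and let $\widehat P_i$ project onto the $d_i$ leading left singular vectors of $\widehat\Omega_i$. In spectral norm, $\|(\mathrm I_p-\widehat P_i)\Omega_i\|\le2\|\widehat\Omega_i-\Omega_i\|$. Theorem 2(ii) then gives

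$$E\|\widehat P_i-P_{\mathcal S^{(i)}}\|\le C/(\sigma_in^{1/2}),$$

which is the rate attained with the labels. Since (7) holds for every polynomial, the second-order inverse moments of each component are also estimated at the rate $n^{-1/2}$.

## 5. Rates between the two thresholds

Suppose that some pair satisfies

$$\kappa_{ij}>d\quad\text{and}\quad r_{ij}\le2d. \tag{8}$$

Order the pair so that $k_+\ge k_-$, and put $\lambda=\lambda_{d+1}$. Either $k_+>d$ and $\lambda>1$, or $k_+=d$, $\lambda=1$ and $\gamma>0$.

We use Le Cam's two-point bound (Tsybakov, 2009, Chapter 2): if two laws of one observation have $\chi^2$-divergence $O(1/n)$, then the minimax risk is at least a constant times the distance between their parameters. Applied to constant links, it shows that $\mathcal R_n\ge cn^{-1/2}$ in all cases.

**Theorem 3.** *Under (8), for any $q$ and all large $n$,*

$$\mathcal R_n\ge\begin{cases}n^{-(\lambda-1)/(2\lambda-1)}\,e^{-C\sqrt{\log n}}&\text{if }\lambda>1,\\[2pt] c\,e^{-\gamma\sqrt{2\log n}}&\text{if }\lambda=1.\end{cases}$$

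*Proof.* Let $t$ consist of the first $d$ canonical coordinates, all of which are wide. Let $s$ consist of the remaining $r_{ij}-d\le d$ coordinates on which $\ell_{ij}$ depends. Put

$$a(s)=\phi_j(s)/\phi_i(s),\qquad b(t)=\phi_i(t)/\phi_j(t). \tag{9}$$

Then $\phi_ia=\phi_jb$ and $b$ is bounded.

Let $A$ be a set on which $a$ is bounded, and let $\eta>0$ satisfy $\eta\max(1,\sup_Aa)\le c$ for a small $c$. Start from the model in which every slice has conditional probability $1/H$. Change the probability of the first slice by

$$\eta\,b(t)/\pi_j\ \text{ in component }j,\qquad-\eta\,a(s)I(s\in A)/\pi_i\ \text{ in component }i,$$

and make the opposite changes in the second slice. Both models belong to $\mathcal P_d$, and one entry of $\Gamma_j$ differs by $\eta$. The observed density changes only by $\pm\eta\phi_jb\,I(s\notin A)$. Since $f\ge\pi_j\phi_j$, the divergence is at most

$$C\eta^2\,\mathrm{prob}(Z\notin A),$$

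where $Z$ is standard normal.

If $\lambda>1$, take $A=\{|s|\le\rho\}$ with $\rho^2=2\log n/(2\lambda-1)$. On this set, $\log a\le(\lambda-1)\rho^2/2+C\rho$. We can thus take $\eta=c\exp\{-(\lambda-1)\rho^2/2-C\rho\}$. The divergence is then at most a constant times $\exp\{-(2\lambda-1)\rho^2/2\}=1/n$.

If $\lambda=1$, then $s$ consists of the narrow coordinates and the shift coordinate $u$, so that $a\le Ce^{\gamma u}$. Take $A=\{u\le\rho\}$, $\rho^2=2\log n$ and $\eta=ce^{-\gamma\rho}$. The divergence is again $O(1/n)$.

In both cases, the two-point bound gives $\mathcal R_n\ge c\eta$. $\square$

Theorems 1–3 show that **$\mathcal R_n$ is of order $n^{-1/2}$ if and only if every $r_{ij}$ exceeds $2d$**. For two components, the exponents in Theorem 3 are sharp.

**Theorem 4.** *Suppose $q=2$ and (8) holds. For all large $n$,*

$$\mathcal R_n\le\begin{cases}n^{-(\lambda-1)/(2\lambda-1)}\,e^{C\sqrt{\log n}}&\text{if }\lambda>1,\\[2pt] C(\log n)^{(d+2)/2}\,e^{-\gamma\sqrt{2\log n}}&\text{if }\lambda=1.\end{cases}$$

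*Proof.* Take $(i,j)=(1,2)$. Write $x=(y,z)$, where $y$ consists of the first $d+1$ canonical coordinates. The blocks $y$ and $z$ are independent within each component. Let $\phi$ be the standard normal density of $y$, and put $\omega(y)=\phi_1(y)/\phi(y)$. We will transport the integrals that define $\Gamma_2$ to a shell on which $\omega$ is small.

*Step 1: the shell.* For large $\rho$, define a set $S_\rho$, a radius $\rho_0$ and a number $b_\rho$ by

$$\begin{array}{llll}
S_\rho=\{|y|=\rho\},&\rho_0=\rho-1,&b_\rho=e^{-(\lambda-1)\rho^2/2+C\rho}&\text{if }\lambda>1,\\[2pt]
S_\rho=\{|y|=\rho,\ y_{d+1}\ge-0.9\rho\},&\rho_0=\rho/10,&b_\rho=Ce^{-\gamma\rho}&\text{if }\lambda=1.
\end{array}$$

Let $\Lambda$ be the set of points within distance 2 of $S_\rho$. We claim that

$$\sup_\Lambda\omega\le b_\rho,\qquad\int_{|y|\ge\rho_0-1}(1+|y|)\phi_1(y)\,dy\le b_\rho. \tag{10}$$

The second inequality is a normal tail bound. For $\lambda>1$, the first holds because $\lambda_1,\dots,\lambda_{d+1}\ge\lambda$.

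For $\lambda=1$, write $y=(t,u)$ with $u=y_{d+1}$, so that $\log\omega\le C-c|t|^2-\gamma u$. The claim is immediate if $u\ge\rho-2$. At the other points of $\Lambda$, we have $|t|^2\ge(\rho-2-u)(0.1\rho-4)$. Hence $c|t|^2\ge\gamma(\rho-2-u)$ for large $\rho$, which proves (10).

*Step 2: the estimator.* Take a smooth partition of unity $1=\sum_{y_0}\vartheta(y-y_0)$, where $y_0$ runs over a lattice and $\vartheta\ge0$ is supported in the unit ball. Let $\vartheta_{\rm out}$ be the sum of the terms with $|y_0|>\rho_0$. Write each $\chi\in\{1,x_1,\dots,x_p\}$ as $\chi_1(y)\chi_2(z)$, with at least one factor equal to one.

Let $\|\nu\|_\rho$ be the supremum of $|\int\varphi\,d\nu|$ over the test functions

$$\varphi=\chi,\qquad\varphi=\chi\vartheta_{\rm out},\qquad\varphi=\chi_2(z)\psi(y)/\phi(y).$$

Here $\psi$ ranges over the smooth functions supported in $\Lambda$ with norm at most one in the Sobolev space $W^{d+1,2}(\mathbb R^{d+1})$. Point masses have uniformly bounded norm in the dual of this Hilbert space. Computing the variance of a sample mean in that dual gives

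$$E\|\nu_n-\nu_g\|_\rho^2\le\frac Cn\Big\{1+\int_\Lambda\frac{1+\omega}{\phi}\Big\}\le n^{-1}e^{\rho^2/2+C\rho}. \tag{11}$$

Let $\widetilde g\in\mathcal G$ minimize $\|\nu_g-\nu_n\|_\rho$ to within $1/n$. Our estimator is $\Gamma(\widetilde g)$.

*Step 3: comparing two models.* We show that, for all $g,g'\in\mathcal G$ and $\nu=\nu_g-\nu_{g'}$,

$$\|\Gamma(g)-\Gamma(g')\|\le C\rho^{d+2}(\|\nu\|_\rho+b_\rho). \tag{12}$$

The test functions $\chi$ control $\Gamma_1+\Gamma_2$, so it suffices to treat $\Gamma_2$. Fix one slice and one $\chi$, and define the bounded functions

$$U_k(y)=\int\chi_2(z)(g_k-g_k')(y,z)\phi_k(z)\,dz,\qquad k=1,2.$$

We must bound $\int\chi_1\phi\,U_2$. For a weight $\psi(y)$, we have

$$\int\frac{\chi_2\psi}{\phi}\,d\nu=\pi_2\int\psi U_2+\pi_1\int\psi\,\omega\,U_1. \tag{13}$$

Taking $\psi=\chi_1\phi\vartheta_{\rm out}$ and using (10) bounds the outer part of $\int\chi_1\phi\,U_2$ by $C(\|\nu\|_\rho+b_\rho)$.

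Because $y$ has $d+1$ coordinates, there are unit vectors $v,v'\in\mathbb R^{d+1}$ along which $g_2$ and $g_2'$, respectively, are invariant. Hence $U_2=V+V'$, with $V$ invariant along $v$ and $V'$ invariant along $v'$. Choose the signs so that $v^{\mathsf T}v'\ge0$. The cone generated by $v$ and $v'$ then has opening at most $\pi/2$. By reversing both signs if necessary, we ensure that all its vectors make an angle of at least $\pi/4$ with the negative $y_{d+1}$-axis.

Fix a lattice point with $|y_0|\le\rho_0$. The set

$$\{(\xi,\zeta)\in[0,\infty)^2:|y_0+\xi v+\zeta v'|\le\rho\}$$

is convex and lies in $[0,2\rho]^2$. Its outer boundary is therefore a curve of length at most $8\rho$ joining the two axes. This curve is mapped into $S_\rho$. For $\lambda=1$, this is because the last coordinate of each image point is at least $-0.1\rho-1.1\rho/\sqrt2>-0.9\rho$.

Choose points $(\xi_k,\zeta_k)$, $k=0,\dots,m$, along the curve, at successive distances at most one, with $\zeta_0=0$, $\xi_m=0$ and $m\le8\rho+1$. Since $U_2(y+\xi v+\zeta v')=V(y+\zeta v')+V'(y+\xi v)$, telescoping gives

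$$U_2(y)=\sum_{k=0}^{m}U_2(y+\xi_kv+\zeta_kv')-\sum_{k=0}^{m-1}U_2(y+\xi_kv+\zeta_{k+1}v').$$

Integrate this identity against $\chi_1\phi\,\vartheta(\cdot-y_0)$. The result is a sum of $O(\rho)$ terms $\pm\int\psi U_2$, in which each $\psi$ is supported in $\Lambda$ and has Sobolev norm and $L^1$ norm at most $C$. By (10) and (13), each term is at most $C(\|\nu\|_\rho+b_\rho)$ in absolute value. Summing over the $O(\rho^{d+1})$ lattice points proves (12).

*Step 4: the radius.* By (11) and (12),

$$\mathcal R_n\le C\rho^{d+2}\big(n^{-1/2}e^{\rho^2/4+C\rho}+b_\rho\big).$$

If $\lambda>1$, take $\rho^2=2\log n/(2\lambda-1)$. If $\lambda=1$, take $\rho=\sqrt{2\log n}-C'$ with $C'$ sufficiently large. These choices give the stated bounds. $\square$

The loss of the rate $n^{-1/2}$ can also affect a subspace that carries a strong signal. Let $p=2$, $d=1$ and $x=(t,s)$, and take the components $N(0,\mathrm I_2/\lambda)$ and $N(0,\mathrm I_2)$ with $\lambda>1$. With $a$ and $b$ as in (9), let $G$ be a rescaled probit link with values in $[1/4,3/4]$ and $G'=cb$. Give a binary response the success probabilities

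$$G(s)-\eta c(\pi_2/\pi_1)\,s\,a(s)I(|s|\le\rho)\qquad\text{and}\qquad G(t+\eta s)$$

in the two components, where $\rho\to\infty$ sufficiently slowly as $\eta\to0$. Relative to $\eta=0$, the observed density changes by $f_2\{O(\eta^2s^2)+\eta c\,s\,b(t)I(|s|>\rho)\}$. The divergence is thus $o(\eta^2)$, while $\mathcal S^{(2)}$ turns by an angle of order $\eta$. Hence $\mathcal S^{(2)}$ has no locally uniformly $n^{1/2}$-consistent estimator, although both $\Omega_i$ stay away from zero.

## 6. An extension to arbitrary normal mixtures

The thresholds above concern the least favorable subspaces. Under a common covariance matrix, for instance, $\kappa_{ij}=1$ and uniform recovery is impossible. We now show that the difficulty is confined to exceptional subspaces. Consider the following condition.

**(C)** There is $v\perp\mathcal S^{(1)}+\dots+\mathcal S^{(q)}$ such that, for each $i\ne j$, either $v^{\mathsf T}\Delta_{ij}v\ne0$ or $\partial_v\ell_{ij}$ is a nonzero constant.

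The estimator does not use $v$. Under a common covariance matrix $\Sigma$, (C) says exactly that the partial central subspace contains none of the directions $\Sigma^{-1}(\mu_i-\mu_j)$. For a general mixture, the unsuitable vectors $v$ lie in finitely many quadrics and hyperplanes. Hence (C) holds for almost every partial central subspace of any given dimension below $p$.

**Theorem 5.** *Suppose (C) holds and each $\Omega_i$ has rank $d_i=\dim\mathcal S^{(i)}$, with $d_i$ known. In the estimator of Section 4, require $\widehat g_i$ to factor through a $d_i$-dimensional subspace $\widehat{\mathcal S}_i$. Then $\widehat\Gamma-\Gamma$ and all the $P_{\widehat{\mathcal S}_i}-P_{\mathcal S^{(i)}}$ are $O_P(n^{-1/2})$. This remains true with $n^{1/2}$-consistent estimates of the mixture parameters.*

*Proof.* Constants may now depend on the true law. By (C), we can relabel the components so that, for $i<j$, the ratio $(f_j/f_i)(x+hv)$ tends to zero locally uniformly as $h\to\infty$.

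Suppose $\nu_{g'}=\nu_g$, where $g_i'$ factors through a $d_i$-dimensional subspace $\mathcal S_i'$. Dividing by $f_1$ shows that $g_1'(\cdot+hv)\to g_1$ locally in $L^\infty$. Thus $g_1$ factors through $\mathcal S_1'$, which therefore contains the columns of $\Omega_1$. By the rank assumption, $\mathcal S_1'=\mathcal S^{(1)}$. Hence $g_1'$ is invariant along $v$ and equals $g_1$. Removing the first component and repeating the argument gives $g'=g$.

By compactness, (3) and (6), it follows that $\widehat\Gamma\to\Gamma$ in probability. Put $\theta=\max_i\|P_{\widehat{\mathcal S}_i}-P_{\mathcal S^{(i)}}\|$. The columns of $\widehat\Omega_i$ lie in $\widehat{\mathcal S}_i$, so the rank assumption gives

$$\theta\le C\|\widehat\Gamma-\Gamma\|=o_P(1). \tag{14}$$

When $\theta$ is small, there are skew-symmetric matrices $Z_j$ with $\|Z_j\|\le C\theta$ and $e^{Z_j}\widehat{\mathcal S}_j=\mathcal S^{(j)}$. Write $\widehat g_j(x)=\bar g_j(e^{Z_j}x)$, so that $\bar g_j$ factors through $\mathcal S^{(j)}$. By Lemma 1(i), the generalized function

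$$\bar F_j=f_j\{\bar g_j+(Z_jx)^{\mathsf T}\nabla\bar g_j\}$$

belongs to $\mathcal F^3(j,\mathcal S^{(j)})$. For any fixed polynomial $\chi$, a change of variables and a Taylor expansion of $\chi f_j$ give

$$\int\chi f_j\widehat g_j=\int(\chi f_j)(e^{-Z_j}x)\,\bar g_j(x)\,dx=\langle\bar F_j,\chi\rangle+O(\theta^2). \tag{15}$$

The remainder is uniform because $\bar g_j$ is bounded.

By (C), Lemma 2(i) and Lemma 3, there is a fixed $L$ that is the identity on $\mathcal F^3(i,\mathcal S^{(i)})$ and zero on $\mathcal F^3(j,\mathcal S^{(j)})$ for $j\ne i$. Applying (15) to $\chi$ and to $L^*\chi$ yields

$$\int\chi f_i(\widehat g_i-g_i)=\int(L^*\chi)(\nu_{\widehat g}-\nu_g)+O(\theta^2).$$

Thus $\|\widehat\Gamma-\Gamma\|\le O_P(n^{-1/2})+C\theta^2$, and (14) absorbs the last term. With estimated mixture parameters, (6) acquires an additional $O_P(n^{-1/2})$ term, as in Theorem 2. The same argument then applies to $\Gamma(\widehat g)$ computed at the true parameters, which differs from $\widehat\Gamma$ by $O_P(n^{-1/2})$. $\square$

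## 7. Discussion

For normal mixtures, the assumption that the label is uninformative can be replaced by a condition on the mixture alone. If every two clusters differ in more than $2d$ directions, the unlabelled data support inverse regression within each cluster at the same rate as labelled data. If some pair differs in at most $2d$ directions, this rate is lost in the worst case, however far apart the clusters are. Identifiability then persists exactly as long as every $\kappa_{ij}$ exceeds $d$.

Three limitations remain. For $q\ge3$ between the thresholds, we have proved uniform consistency and a lower bound, but not the exact rate. The estimator solves a convex problem for fixed subspaces, but the search over subspaces is nonconvex, and we have not studied its computation or the growth of the constants with $p$ and $q$. Finally, the proofs rely on normality through the fact that the operators $D_{i,v}$ have constant commutators. Other elliptical components would need a different argument.
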